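# Unit-Norm Sensing Matrices That Let OMP Recover Typical $k$-Sparse Vectors of Length $k^{1+o(1)}$ from $k+o(k)$ Noiseless Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection design in Compressed Sensing (CS) looks for a matrix $P$ such that the projected dictionary $PD$ has unit columns and low mutual coherence. The design is then tested by running Orthogonal Matching Pursuit (OMP) on random sparse vectors. We ask how few measurements any unit-norm design needs in this test. Let $D\in\mathbb R^{n\times n}$ be invertible, let the measurements be noiseless, and let the signal have $k\to\infty$ nonzero coefficients at random positions, with uniform, Gaussian or $\pm1$ values. For $n=k^{1+o(1)}$ we construct a projection with $k+o(k)$ rows for which OMP succeeds with high probability in $k+o(k)$ iterations. This is optimal, including the constant. For $n$ polynomial in $k$ we construct a projection with $O(k)$ rows for which OMP succeeds in exactly $k$ iterations. In contrast, for $n\ge k^3$ and uniform values, every unit-norm tight frame with coherence at most $1/\log^2k$ needs order $k\log k$ rows for this. The results are asymptotic, and we make no claim of robustness to noise.

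## 1 Introduction

Let a signal $x=D\alpha$ have a $k$-sparse representation $\alpha\in\mathbb R^n$ in a dictionary $D$. CS acquires $m$ measurements
$$y=Px=M\alpha,\qquad M=PD,$$
and reconstructs $\alpha$ from $y$. The designer chooses $P$ and wants $m$ to be small.

A standard decoder is OMP [1]. It keeps a set $T$ of selected indices, initially empty. The residual is the component of $y$ orthogonal to the columns $M_j$, $j\in T$, and the correlation $c_j$ is the inner product of $M_j$ with the residual. While the residual is nonzero, OMP adds to $T$ an index maximizing $|c_j|$. It then returns the coefficients of $y$ on $T$. The selected columns are linearly independent, so OMP returns $\alpha$ exactly when it has selected the whole support. In particular, it needs $m\ge k$.

For unit columns, the mutual coherence is $\mu(M)=\max_{i\ne j}|\langle M_i,M_j\rangle|$. Its role in projection design comes from the following result.

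**Theorem 1** [2]. *If $M$ has unit columns and $k<\frac12(1+1/\mu(M))$, then OMP recovers every $k$-sparse vector in $k$ iterations.*

For $n\ge2m$, the Welch bound limits this guarantee to $k=O(\sqrt m)$. Designs are therefore compared on random signals, where much larger $k$ is possible. We use the following class of signals.

**Definition 1.** A vector $\alpha$ with exactly $k$ nonzero entries is *admissible* if all of them have magnitude at least $k^{-10}\|\alpha\|_\infty$, and at least half of them have magnitude at least $\|\alpha\|_\infty/\log k$.

Independent values that are uniform on $[-1,1]$, Gaussian or $\pm1$ give an admissible vector with probability tending to one.

### 1.1 Related Work

#### 1.1.1 Designs Based on Coherence

Elad [3] reduces an averaged coherence, and Duarte-Carvajalino and Sapiro [4] push the Gram matrix toward the identity. Lu, Li and Lin [5] minimize $\mu(PD)$ itself, subject to unit columns. They report better OMP recovery for random supports and uniform values. Two of their test dictionaries, the DCT and a learned one, are square. These works do not determine how many measurements such an optimization can save.

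#### 1.1.2 Random Projections

Tropp and Gilbert [6] show that $O(k\log n)$ Gaussian measurements let OMP recover a fixed vector in $k$ iterations. Fletcher and Rangan [7] improve this to $(2+o(1))k\log(n-k)$. With $O(k)$ iterations, Zhang's restricted isometry analysis [8] gives $O(k\log(en/k))$ measurements. For signals such as those of [5], all the guarantees we know for OMP with equal-norm columns carry a logarithmic factor.

#### 1.1.3 Unequal Powers and Other Decoders

Greedy decoding is easier when the coefficients have very different sizes [9]. One can create such differences by giving the columns unequal norms and letting the decoder compensate for them. This is the power allocation of Fletcher, Rangan and Goyal [10] and of Joseph and Barron [11]. The unit-norm constraint excludes it. For $k$ proportional to $n$, spatially coupled matrices reach $k+o(n)$ measurements [12, 13], but with a message passing decoder adapted to the signal distribution.

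### 1.2 Contributions

We keep the constraint and the decoder of [5] and optimize the number of measurements. Suppose that $D$ is invertible, there is no noise, and $\alpha$ is a random admissible vector with $n\le k^{1+a}$ for a fixed $a>0$. Below, $C$ is an absolute constant.

First, $(1+C\sqrt a)^2k$ measurements suffice, with $k+o(k)$ iterations (Theorem 3). Hence the optimal number is $(1+o(1))k$ when $n=k^{1+o(1)}$, which includes every fixed ratio $k/n$.

Second, $C(1+a)k$ measurements suffice with no wrong selection at all (Theorem 4). For polynomial $n$, this removes the logarithm from the bound of [6].

Third, for $n\ge k^3$ and uniform values, unit-norm tight frames with coherence at most $1/\log^2k$ need order $k\log k$ rows to avoid wrong selections (Theorem 5).

We borrow power allocation from [10, 11], the $\ell_1/\ell_2$ criterion from [9], and the treatment of wrong columns by independence and a maximal inequality from [6, 7]. The new ingredient is a set of $o(k)$ rows that makes unmodified OMP carry out a prescribed sequence of threshold tests.

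## 2 Matrix Construction without the Norm Constraint

This section builds a matrix $A$ with columns of unequal norms, to which OMP is applied without normalizing them. Unequal norms alone are not enough, because long wrong columns outscore short correct ones. We will add biases that cancel this advantage.

Fix $b\ge a>0$, let $k\le n\le k^{1+a}$, and let $k$ be large. Asymptotic notation may depend on $a$ and $b$. An event is *very likely* if its failure probability is smaller than every power of $1/k$. Put
$$J=\lfloor(\log_2k)/300\rfloor,\quad \lambda=2^J,\quad \kappa=\lambda^{12},\quad p=\lambda^{-6},\quad V=\lambda^{10},\quad U=V\lceil12\log_2k\rceil,$$
$$B=\lceil k/\kappa\rceil,\quad s=\lceil4\log^2k\rceil,\quad \beta=(1+10^5\sqrt b)^2,\quad m_0=\lceil\beta\kappa\rceil .$$
Note that $U\le\kappa/\lambda$.

Fix an admissible $\alpha$ with $\|\alpha\|_\infty=1$. We apply a random signed permutation to the columns of the final matrix. Thus we may assume that the entries of $\alpha$ have uniformly random positions and independent random signs.

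Set aside $2BU+2$ indices, called *helpers*, and a *reservoir* $R$ of $\lfloor n/\lambda\rfloor$ indices. Divide the other indices evenly into $B$ *blocks*. Each block receives $U$ helpers, and the remaining $BU+2$ helpers enter only in Section 3. The analysis uses only that the helpers occupy $o(n)$ indices and have coefficients of magnitude at most $s$.

Consider a block $I$ with helpers $h_1,\dots,h_U$. For $j\in I$, draw independently:

- a vector $g_j\sim N(0,I_{m_0}/m_0)$;
- a weight $\omega_j$ uniform on $\{2^{-1},\dots,2^{-J}\}$;
- for each even $u\le U$, a variable $\chi_{uj}$ equal to $1$ or $-1$ with probability $p$ each, and to $0$ otherwise.

Set $\chi_{uj}=0$ for odd $u$, and define
$$\nu_u=\kappa^{-10}2^{-u/V},\qquad \phi_{uj}=(1-\omega_j)(\chi_{uj}-2^{-1/V}\chi_{u+1,j}).$$
Then $|\phi_{uj}|\le1$, and telescoping gives
$$\sum_{v=u}^U\nu_v\phi_{vj}=(1-\omega_j)\chi_{uj}\nu_u.\tag{1}$$
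The block owns the following rows, which vanish on all other columns.

| | $j\in I$ | helper $h_v$ | $j\in R$ |
|---|---|---|---|
| $m_0$ Gaussian rows | $\omega_jg_j$ | $0$ | $0$ |
| clock row $u$, $1\le u\le U$ | $\sqrt{\nu_u}\,\phi_{uj}$ | $\sqrt{\nu_u}\,1_{u=v}$ | $\sqrt{\nu_u}/\kappa$ |

Multiply the rows of the $t$-th block by $\theta^{t+1}$, where $\theta>0$ is small. Finally, add $m_R=\lceil k/\sqrt\lambda\rceil$ rows supported on $R$, with independent $N(0,1/m_R)$ entries multiplied by $\theta^{B+2}$. This defines $A$, which has $(\beta+o(1))k$ rows.

The mechanism is as follows. The reservoir puts the same large number into every clock row, so OMP selects $h_1,h_2,\dots$ in order. While $h_u$ waits with correlation about $\tau$, identity (1) adds about $(1-\omega_j)\chi_{uj}\tau$ to the correlation of column $j$. If $\chi_{uj}=1$, the column therefore beats $h_u$ when the correlation of $g_j$ exceeds about $\tau$, whatever its weight.

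**Theorem 2.** *With probability $1-o(1)$, uniformly over admissible $\alpha$, the following holds for all sufficiently small $\theta$ and every way of breaking ties. OMP with the matrix $A$ selects all the helpers of the blocks, all support indices in the blocks and the reservoir, and $o(k)$ other indices. If $b\ge1+a$, it selects no other index.*

The proof is in the Appendix.

## 3 Unit-Norm Projections

### 3.1 Recovery with Few Wrong Selections

We now give all columns unit norm, using extra rows that OMP removes in its first iterations.

Divide each block evenly into $U$ pieces, and partition the columns of $A$ into $BU+1$ classes. One class is $R$. Each other class consists of the $u$-th helper of a block and the $u$-th piece of the next block, in cyclic order. Draw independent numbers $\gamma_j$ uniformly from $[1-k^{-2},1)$. For a column $A_j$ in class $i$, put
$$M_j=\Big(\sqrt{1-\theta^2\gamma_j^2-\|A_j\|^2},\ \ \theta\gamma_je_i,\ \ A_j\Big).\tag{2}$$
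The remaining helpers are $(1,0,0)$, called the *top helper*, and the *class helpers* $(\sqrt{1-\theta^2},\theta e_i,0)$. A class helper has the form (2) with $\gamma_j=1$ and $A_j=0$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $a>0$, and let $k\to\infty$ with $k\le n\le k^{1+a}$. Let $D\in\mathbb R^{n\times n}$ be invertible, and let $\alpha$ be a random vector that is admissible with probability $1-o(1)$. For large $k$ there is a deterministic $P$ with*
$$m\le(1+C\sqrt a)^2k$$
*rows such that $PD$ has unit columns and, with probability $1-o(1)$, OMP recovers $\alpha$ from $PD\alpha$ in $k+o(k)$ iterations.*

*Proof.* Take $b=a$, and first fix an admissible $\alpha$ as in Section 2. Let $\sigma_0=\sum_j\alpha_j$. Let $\sigma_i$ be the sum of $\gamma_j\alpha_j$ over class $i$ and its class helper.

Very likely, every piece contains between $1$ and $p\kappa$ support indices, and $R$ contains at least one. Then almost surely $\sigma_i\neq0$ for all $i\ge1$. With probability $1-o(1)$ we have $|\sigma_0|\ge\sqrt k\,\lambda^{-1/8}$, by fact (F3) in the Appendix. We also have $|\sigma_i|\le\sqrt k\,\lambda^{-1/4}$ for all $i\ge1$, by Chebyshev's inequality for $R$ and by counting for the other classes. Hence $|\sigma_i|\le|\sigma_0|/4$.

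As $\theta\to0$, we have $\|A_j\|=O(\theta^2)$, and the first coordinate $y_0$ of $y$ tends to $\sigma_0$. In the first iteration the top helper has correlation $y_0$. Every other column satisfies
$$|c_j|\le|y_0|-\theta^2\big(\gamma_j^2|y_0|/2-|\sigma_i|\big)+O(\theta^4)<|y_0|.$$
So the top helper is selected.

Afterwards, a column of class $i$ has correlation $\theta^2\gamma_j\sigma_i+O(\theta^4)$ until the $i$-th class helper is selected, and $O(\theta^4)$ from then on. Since $\gamma_j<1$ except for class helpers, OMP next selects all the class helpers. The selected columns now span exactly the new coordinates. From this point OMP runs as it does on $A$, and Theorem 2 applies.

The matrix $M$ has $(\beta+o(1))k$ rows and $o(k)$ helpers. By Fubini's theorem, we can fix the random choices so that, with probability $1-o(1)$ over $\alpha$, OMP succeeds for all small $\theta$. We then fix one $\theta$ small enough to lose only $o(1)$ of this probability, and set $P=MD^{-1}$. ∎

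**Corollary 1.** *Under the same assumptions, if $n=k^{1+o(1)}$, then the least number of rows of a unit-norm design for which OMP succeeds with probability $1-o(1)$ is $(1+o(1))k$.*

Indeed, we may let $a$ tend to zero slowly, and OMP always needs $m\ge k$. If the nonzero values have a joint density, no decoder can use fewer than $k$ rows. With fewer rows, $M$ has a kernel on each support, so it is injective only on null sets.

### 3.2 Recovery with No Wrong Selection

For $b=1+a$, the only wrong selections are helpers. We remove them by replacing each helper with many near copies, some of which belong to the support.

Number the helpers $h=1,\dots,2BU+2$. Give each one a set $C_h$ of $\lceil(n/k)\log^2k\rceil$ indices, in place of a single index. These sets occupy $o(n)$ indices. Very likely, each contains at most $s$ nonzero entries of $\alpha$, including one that is at least $1/s$ and one that is at most $-1/s$.

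Choose unit vectors $q_j$, $j\in C_h$, with mutual coherence at most $1/(4s^2)$. Random sign vectors in dimension $O(s^4\log n)$ provide such a family. For a small $\vartheta>0$, define column $j\in C_h$ to be
$$(\zeta_hM_h,\ \vartheta^hq_j),\qquad \zeta_h=\sqrt{1-\vartheta^{2h}},\tag{3}$$
where the second part lies in new rows used only by $C_h$. Other columns are padded with zeros. This adds $o(k)$ rows.

**Theorem 4.** *Under the assumptions of Theorem 3, for large $k$ there is a deterministic $P$ with $m\le C(1+a)k$ rows such that $PD$ has unit columns and, with probability $1-o(1)$, OMP recovers $\alpha$ in exactly $k$ iterations. Here $C$ is an absolute constant.*

The proof is in the Appendix.

## 4 Comparison with Incoherent Designs

The matrices above have mutual coherence close to one. We compare them with matrices that have two properties usually sought in projection design: low coherence and tightness.

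**Theorem 5.** *Let $k\to\infty$, $n\ge k^3$ and $k\le m\le k\log k/400$. Let $M$ have unit columns, with $MM^T=(n/m)I$ and $\mu(M)\le1/\log^2k$. Let $\alpha$ have a uniformly random support of size $k$ and independent values uniform on $[-1,1]$. Then, with probability $1-o(1)$, the first index selected by OMP is outside the support.*

*Proof.* Up to an event of probability $k^2/n$, we can write $y=\sum_{i=1}^k\xi_iM_{j_i}$, with independent uniform indices $j_i$ and values $\xi_i$. Put $\sigma^2=k/(3m)$, so that $\sigma\sqrt{\log k}\ge11$.

Let $v=M_j$ or $v=M_j+M_l$. Let $t=x\sqrt{\log k}/\sigma$ with $0<x\le1.7$, so that $t\le(\log k)/6$. Tightness gives $\mathbb E\langle v,M_{j_1}\rangle^2=\|v\|^2/m$. Also, $|\langle v,M_{j_1}\rangle|$ is at most $2$, and it is at most $2\mu$ except with probability $2/n$. Expanding the hyperbolic cosine gives
$$\log\mathbb Ee^{t\langle v,y\rangle}=k\log\mathbb E\cosh(t\xi_1\langle v,M_{j_1}\rangle)=\tfrac12x^2\|v\|^2\log k+o(1).\tag{4}$$
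The error here is $O(t^2\mu^2\log k+ke^{2t}/n+\log^2k/k)$.

Let $Z(x)=\sum_je^{t\langle M_j,y\rangle}$. By (4),
$$\mathbb EZ(x)\sim nk^{x^2/2},\qquad \mathbb EZ(x)^2\sim n^2k^{x^2}+nk^{2x^2}.$$
Since $x^2<3$, the ratio $Z(x)/\mathbb EZ(x)$ tends to one in probability. Thus $Z(1.7)/Z(1.5)\sim k^{0.32}$, which forces
$$\max_j\langle M_j,y\rangle\ge(1.6-o(1))\sigma\sqrt{\log k}.$$
For a support index $j_i$, apply Chernoff's bound to the other $k-1$ terms, using (4) with $x=1.5$. With probability $1-O(k^{-1/8})$, all support indices have $|c_j|\le1+1.5\sigma\sqrt{\log k}$. This is smaller than the maximum above. ∎

For $n=k^3$ and recovery in $k$ iterations, these frames therefore need more rows than the best unit-norm design, by a factor of order at least $\log k$.

## 5 Conclusions

For an invertible dictionary and random admissible signals without noise, the best unit-norm projection for OMP has $\Theta(k)$ rows when $n$ is polynomial in $k$. It has $(1+o(1))k$ rows when $n=k^{1+o(1)}$ and $o(k)$ extra iterations are allowed.

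Our constants are very large and our matrices are ill-conditioned, so the results identify a limit and do not give a practical design. Overcomplete dictionaries, superpolynomial $n$, and the best constant in Theorem 4 remain open. We also do not know whether Theorem 5 extends to all minimizers of the coherence, which need not be tight.

## Appendix

Besides Chernoff bounds for binomial and hypergeometric variables, we use four facts.

- **(F1)** [14] The singular values of an $N\times l$ matrix, $l\le N$, with independent $N(0,1/N)$ entries lie within $\sqrt{l/N}+t$ of $1$, except with probability $2e^{-Nt^2/2}$.
- **(F2)** (Lévy) Partial sums $X_1,\dots,X_N$ of independent symmetric variables satisfy $\Pr(\max_i|X_i|\ge t)\le2\Pr(|X_N|\ge t)$.
- **(F3)** [15] If $N$ of the numbers $x_i$ have magnitude at least $\delta$, then for independent random signs $\Pr(|\sum\pm x_i|\le t)=O((1+t/\delta)/\sqrt N)$.
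- **(F4)** [6] There is an absolute $K$ such that, for $0<\delta<0.36$, OMP with an $N\times n$ Gaussian matrix, $N\ge Kl\log(n/\delta)$, recovers a fixed $l$-sparse vector in $l$ iterations with probability at least $1-2\delta$.

### Proof of Theorem 2

Put $\Lambda=\kappa^{-1}\sum_{j\in R}\alpha_j$. Very likely, $R$ contains at most $2k/\lambda$ support indices, and at least $k/(4\lambda)$ of them have magnitude at least $1/\log k$. Since $k\ge\lambda^{300}$, (F3) gives $|\Lambda|\ge\kappa^{11}$ with probability $1-o(1)$. Changing the sign of $\alpha$ if necessary, assume $\kappa^{11}\le\Lambda\le k$. Set $\tau_u=\nu_u\Lambda$.

In Steps 1–4 we study one block $I$. We run OMP with only the columns of this block and its helpers, on the part of $y$ in its rows, and we omit the common power of $\theta$. Ties are broken by smallest index for now.

**Step 1: typical properties.** Let $S=I\cap\operatorname{supp}\alpha$, $z_j=\omega_j\alpha_j$ and $G=(g_j)_{j\in I}$. Put
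$$\varsigma=(1-\beta^{-1/2})/2,\qquad f=\kappa/\log^2k,\qquad \rho=50\varsigma^{-1}\sqrt{\kappa/J}.$$
We have $\kappa/2\le|I|\le2\kappa k^a$. The following events are very likely.

- **(E1)** $|S|\le(1+o(1))\kappa$, and each interval $(2^i,2^{i+1}]$ contains at most $2\kappa/J$ of the numbers $|z_j|$.
- **(E2)** For every $F\subset I$ with $|F|\le f$, the singular values of $G_{S\cup F}$ lie in $[\varsigma,2]$.
- **(E3)** Each vector $\chi_u$ has at most $3p\kappa$ nonzero entries in $S$ and at most $3p|I|$ in $I$.

Events (E1) and (E3) follow from Chernoff bounds. Event (E2) follows from (F1) with $t=\varsigma/2$, since there are $e^{o(\kappa)}$ sets $F$.

By (E1), the entries of $z$ with magnitude at most $|z_j|$ have total magnitude at most $6\kappa|z_j|/J$. Expanding the square of the $\ell_1$ norm, we find that every subvector $z'$ of $z$ satisfies
$$\|z'\|_1\le4\sqrt{\kappa/J}\,\|z'\|_2.\tag{5}$$

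**Step 2: the correlations.** Call a state of the algorithm *regular* if:

- the selected set is $T\cup\{h_1,\dots,h_{u-1}\}$, with $T\subset I$ and $u\le U$;
- $|T\setminus S|\le f$;
- the support of each $\chi_v$ contains at most $p\kappa$ elements of $T\setminus S$.

Consider a regular state. Let $e$ be $\alpha_I$ minus the current least squares coefficients on $I$. The Gaussian part of the residual is $r=\sum_j\omega_je_jg_j$. The residual is no longer than the data, so
$$\|r\|\le2\sqrt{2\kappa}+2\Lambda\kappa^{-5}\sqrt U\le3\kappa^{-4.5}\Lambda .$$
By (E2), $\|e\|_1\le\sqrt{2\kappa}\,\lambda\|r\|/\varsigma\le\kappa\|r\|$. The residual vanishes in the clock rows $v<u$. In clock row $v\ge u$ it equals
$$\sqrt{\nu_v}\,(\Lambda+\alpha_{h_v}+\langle\phi_v,e\rangle)=\sqrt{\nu_v}\,\Lambda(1\pm\kappa^{-3}),$$
where $\pm x$ denotes a term of magnitude at most $x$. Using (1), for $v\ge u$ and $j\in I$ we obtain
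$$c_{h_v}=\tau_v(1\pm\kappa^{-3}),\qquad c_j=\omega_j\langle g_j,r\rangle+(1-\omega_j)\chi_{uj}\tau_u\pm\tau_u\kappa^{-2}.\tag{6}$$
Since $V\le\kappa$, the only helper that can be selected is $h_u$. Since $\omega_j\ge1/\lambda$, we also get
$$j\in I\text{ is a maximizer}\ \Longrightarrow\ |\langle g_j,r\rangle|\ge\tau_u/2,\tag{7}$$
$$h_u\text{ is a maximizer}\ \Longrightarrow\ |\langle g_j,r\rangle|\le3\lambda\tau_u\ \text{ and }\ \chi_{uj}\langle g_j,r\rangle<2\tau_u\ \text{ for all }j\in I.\tag{8}$$

Let $r_T$ be the component of $Gz$ orthogonal to the columns of $G_T$. Let $w=w(T,u)$ be the vector in their span with
$$\langle g_j,w\rangle=-(1/\omega_j-1)\chi_{uj}\tau_u\qquad(j\in T).$$
At most $4p\kappa$ of these values are nonzero. The vector $r-r_T$ lies in the same span, and $c_j=0$ on $T$. Hence (6) and (E2) give
$$\|w\|\le\frac{2\tau_u\sqrt\kappa}{\varsigma\lambda^2},\qquad\|r-r_T-w\|\le\frac{\tau_u}\kappa,\qquad\|r-r_T\|\le\frac{\tau_u\sqrt\kappa}\lambda.\tag{9}$$

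**Step 3: the residual keeps pace with the clock.** For any $T\subset I$ with $|T\setminus S|\le f$, define
$$Z=\{j\in S:|\langle g_j,r_T\rangle|>4\tau_u\},\qquad Z'=\{j\in Z:|\langle g_j,w\rangle|\le\tau_u\}.$$
Call $(T,u)$ a *miss* if $|Z'|\ge\kappa/\lambda^3$ and no $j\in Z'$ has $\chi_{uj}=\operatorname{sign}\langle g_j,r_T\rangle$.

Condition on $\alpha$, $\omega$ and $G$. The set $Z'$ is disjoint from $T$ and depends on $\chi$ only through $(\chi_{uj})_{j\in T}$. So for fixed $T$ and even $u$, a miss has probability at most $\exp(-p\kappa/\lambda^3)$. For fixed sets, these events are independent across $u$.

A *period* is a range $iV<u\le(i+1)V$. Over a period there are at most
$$(V+1)^{|S|}(1+nV)^f=e^{O(\kappa\log k)}$$
increasing sequences $(T_u)$ with $|T_u\setminus S|\le f$. A fixed sequence misses at every even $u$ with probability at most $e^{-\lambda\kappa/2}$. Hence the following is very likely.

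- **(E4)** No such sequence misses at every even $u$ of a period.

Assume (E1)–(E4). We claim that, as long as all states have been regular,
$$\|r_T\|\le\rho\tau_{iV}\quad\text{when }h_{iV}\text{ is selected}.\tag{10}$$
Suppose this fails. Since $\|r_T\|$ never increases, we have $\|r_T\|>\rho\tau_u/2$ at the selection of every $h_u$ in the period ending at $iV$. Consider one such moment, and let $z'=z_{S\setminus T}$. Then
$$\|r_T\|^2=\sum_{j\in S\setminus T}z_j\langle g_j,r_T\rangle\le4\tau_u\|z'\|_1+\|z'\|_2\|G_Z^Tr_T\|.$$
By (E2), $\|z'\|_2\le\|r_T\|/\varsigma$. Together with (5), this yields
$$\|G_Z^Tr_T\|\ge\varsigma\|r_T\|-16\tau_u\sqrt{\kappa/J}\ge9\tau_u\sqrt{\kappa/J}.$$
On the other hand, (8) and (9) give
$$\|G_Z^Tr_T\|\le3\lambda\tau_u\sqrt{|Z|}+2\tau_u\sqrt\kappa/\lambda.$$
Thus $|Z|\ge2\kappa/\lambda^3$. Moreover, $|Z\setminus Z'|\le4\|w\|^2/\tau_u^2\le\kappa/\lambda^3$, so $|Z'|\ge\kappa/\lambda^3$.

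If some $j\in Z'$ had $\chi_{uj}=\operatorname{sign}\langle g_j,r_T\rangle$, then (9) would give $\chi_{uj}\langle g_j,r\rangle\ge2\tau_u$, contrary to (8). So every $u$ in the period is a miss. This contradicts (E4) and proves (10).

Initially $\|Gz\|\le\kappa\le\tau_0$. Therefore, as long as all states have been regular,
$$\|r_T\|\le2\rho\tau_u.\tag{11}$$

**Step 4: wrong selections are rare.** Condition on $\alpha$, $\omega$ and $\chi$. We also consider runs in which some columns outside $S$ have been deleted. In any state, let $u$ be the index of the first unselected helper. A run *flags* $j\notin S$ if $|\langle g_j,r\rangle|\ge\tau_u/2$ in some state that satisfies (11) and the last inequality of (9).

Suppose that column $j$ is deleted, so that the run is independent of $g_j$. In each such state,
$$\Pr\big(|\langle g_j,r-r_T\rangle|\ge\tau_u/4\big)\le2e^{-\lambda^2/32}.$$
Within one period, the vectors $r_T$ of these states, read backward, are partial sums of orthogonal vectors. Their norms are at most $2\rho\tau_{iV}$. By (F2),
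$$\Pr\big(\max|\langle g_j,r_T\rangle|\ge\tau_{iV}/8\big)\le4e^{-m_0/(512\rho^2)}\le4k^{-6b},$$
where we used $\beta\varsigma^2=10^{10}b/4$ and $J\ge(\log k)/300$. There are $O(\log k)$ periods and $O(\kappa)$ states. So, given all other columns, $j$ is flagged with probability at most $\pi=k^{-2b}$.

Fix $W\subset I\setminus S$. Let $X$ count the indices of $W$ that the full run selects while all its states have been regular. Set $X=0$ if one of (E1)–(E4) fails. Suppose that $j_1,\dots,j_\ell$ are counted, in this order. By (7), (9) and (11), each $j_i$ is flagged by the run with $j_i,\dots,j_\ell$ deleted, because the two runs agree until $j_i$ is selected. Revealing $g_{j_1},\dots,g_{j_\ell}$ in turn, we see that this has probability at most $\pi^\ell$. Hence
$$\mathbb E\binom X\ell\le(|W|\pi)^\ell,\qquad\Pr(X\ge x)\le(|W|\pi\ell/x)^\ell\quad(x\ge\ell).\tag{12}$$

Take $\ell=\lceil\log k\rceil$. Apply (12) with $W=I\setminus S$ and $x=f$, and with $W=\operatorname{supp}\chi_v\setminus S$ and $x=p\kappa$. In both cases $|W|\pi\ell/x\le k^{-a/2}$. So very likely all states are regular until $h_U$ is selected.

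At that moment, (10) gives $\|r_T\|\le\rho\kappa^{-10}k^{-11}$. A missing support index would give $\|r_T\|\ge\varsigma k^{-10}/\lambda$, which is larger. Thus $S\subset T$, and selecting $h_U$ makes the residual zero. At most $f$ wrong indices of $I$ have been selected. If $b\ge1+a$, then (12) with $\ell=1$ shows that there is none in any block, except with probability $n\pi+o(1)=o(1)$.

Almost surely no tie for the maximum occurs. To see this, fix the selected set and an unselected $j\in I$, and vary only $g_j$. If $j\in S$, then $c_j$ has degree exactly two in $g_j$, while all other correlations are affine. If $j\notin S$, the other correlations are constant, and $c_j$ is nonconstant unless $r=0$. In that last case, (7) shows that $j$ is not a maximizer.

**Step 5: combining the blocks.** Very likely, the conclusions above hold in all blocks. While no reservoir column is selected, the least squares problem separates over the blocks.

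Suppose that the blocks before the $t$-th have zero residual and that the $t$-th is in a regular state. Its waiting helper has correlation of order $\theta^{2t+2}$, and columns of later blocks have correlation $O(\theta^{2t+4})$. A reservoir column has at most $U/\kappa<1$ times the helper's correlation, plus $O(\theta^{2t+4})$. So for small $\theta$, OMP completes the blocks one after another.

The selected helpers then span all clock rows. What remains is OMP on the Gaussian rows of the reservoir. Since $m_R/(k/\lambda)\ge\sqrt\lambda\gg\log n$, by (F4) it makes no wrong selection with probability $1-o(1)$. Ties again have probability zero. Finally, $Bf=o(k)$. ∎

### Proof of Theorem 4

Let $M$ be the matrix of Section 3.1 with $b=1+a$, where helper $h$ has coefficient $\sum_{j\in C_h}\alpha_j$. Let $T^*$ consist of the helpers and the other support indices. By the proof of Theorem 3, with probability $1-o(1)$ and for small $\theta$, every run of OMP on $M$ selects exactly $T^*$.

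**Step 1: a coefficient bound.** We show that, very likely and for small $\theta$,
$$|(M_{T^*}^\dagger M_j)_h|\le1+\lambda^{-1/5}\quad\text{for all }j\notin T^*\text{ and all helpers }h.\tag{13}$$
Let $v$ equal $1$ at $j$, $-M_{T^*}^\dagger M_j$ on $T^*$, and $0$ elsewhere. Then $Mv$ is orthogonal to the columns in $T^*$. The helpers span exactly the non-Gaussian rows. So $Mv$ vanishes in those rows, and the Gaussian rows determine $v$ off the helpers.

If $j$ lies in a block, these entries of $v$ are supported on $S\cup\{j\}$, with $\omega_lv_l=-\omega_j(G_S^\dagger g_j)_l$ for $l\in S$. Let $\psi\in[-1,1]^S$ be independent of $g_j$ and have at most $3p\kappa$ nonzero entries. By (E2), $\langle\psi,v_S\rangle$ is conditionally a centered Gaussian with standard deviation $O(\lambda\sqrt p)$. If $j\in R$, the same holds for any such $\psi$ on the support in $R$, without the sparsity restriction. By (F1), the standard deviation is then $O(\sqrt{k/(\lambda m_R)})=O(\lambda^{-1/4})$.

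Very likely, any polynomial number of these sums are therefore at most $\lambda^{-1/5}$ in magnitude. We use this for the coordinate vectors, the vectors $\phi_u$, the restrictions of $\gamma$ to the pieces and to $R$, and the all-ones vector on $R$. We now solve $Mv=0$ in the non-Gaussian rows.

- *Helpers of blocks.* Here $v_{h_u}=-\langle\phi_u,v_I\rangle-\kappa^{-1}\sum_{l\in R}v_l$. At most one of the two terms is nonzero, so (13) holds.
- *Class helpers.* The entry is $-\sum\gamma_lv_l$ over the class. The piece and the helper in a class belong to different blocks, so $v$ is nonzero on at most one of them. Again (13) holds.
- *The top helper.* By the class equations, the entry is $-\sum_l(1-\gamma_l)v_l+O(\theta^2)$. The sum has at most $2k$ nonzero terms, each at most $2k^{-2}$ in magnitude.

This proves (13). Now fix $\theta$, pass to the columns (3), and let $\vartheta\to0$. All asymptotic notation below refers to this limit.

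**Step 2: one true copy of each helper is selected.** The correlations converge to those of $M$. So OMP first follows a run on $M$, taking a member of $C_h$ whenever that run takes $h$. At that moment, for $j\in C_h$,
$$c_j=\bar c+\vartheta^{2h}\big(\alpha_j\pm1/(4s)\big),$$
where $\bar c$ is independent of $j$ and bounded away from zero. Some $\alpha_j$ has the sign of $\bar c$ and magnitude at least $1/s$. Hence the selected copy belongs to the support.

**Step 3: the remaining true copies are selected.** Suppose that only support indices have been selected, including all those of Step 2. Let $h^*$ be the first helper with an unselected support index in $C_{h^*}$. Let $e$ be $\alpha$ minus the current coefficients, and put $N_h=\|e_{C_h}\|_\infty$.

In the rows of $M$, the residual is $M\bar e$. Here $\bar e$ is supported on $T^*$, with $\bar e_h=\zeta_h\sum_{j\in C_h}e_j$. In the new rows of $C_h$, the residual is $\vartheta^hr_h$, where $r_h=\sum_{j\in C_h}e_jq_j$. By the choice of the $q_j$,
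$$\langle q_j,r_h\rangle=e_j\pm N_h/(4s).\tag{14}$$
Selected columns have zero correlation. So $\langle q_j,r_h\rangle$ has a common value $t_h$ on the selected members of $C_h$, and $\langle M_h,M\bar e\rangle=-\vartheta^{2h}t_h/\zeta_h$. Also $\langle M_l,M\bar e\rangle=0$ for the other $l\in T^*$. It follows that
$$c_j=\begin{cases}\vartheta^{2h}(\langle q_j,r_h\rangle-t_h),&j\in C_h,\\[2pt]-\sum_h(M_{T^*}^\dagger M_j)_h\,\vartheta^{2h}t_h/\zeta_h,&\text{otherwise}.\end{cases}\tag{15}$$

If $N_h$ is attained at a selected index, (14) shows that all selected entries of $e_{C_h}$ have the same sign. Whether or not this happens,
$$N_h\le2|\bar e_h|+\sum_{j\in C_h\text{ unselected}}|\alpha_j|.$$
Since $M_{T^*}$ is injective and $|t_h|\le2N_h$, we get
$$\|\bar e\|=O\big(\max_h\vartheta^{2h}N_h\big)=O\big(\vartheta^2\|\bar e\|+\vartheta^{2h^*}\big).$$
Hence $\|\bar e\|=O(\vartheta^{2h^*})$. In (15), all terms with $h\ne h^*$ are therefore $o(\vartheta^{2h^*})$.

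Write $N=N_{h^*}$ and $t=t_{h^*}$. The number $N$ is bounded and bounded away from zero. The vector $e_{C_{h^*}}$ has at most $s$ nonzero entries, and their sum is $o(1)$. So it has one entry at least $N/s$ and one at most $-N/s$. By (14) and (15), some support index satisfies
$$\vartheta^{-2h^*}|c_j|\ge|t|+3N/(4s).$$
By (13)–(15), every index outside the support satisfies
$$\vartheta^{-2h^*}|c_j|\le|t|+N\max\{1/(4s),\,2\lambda^{-1/5}\}+o(1),$$
which is smaller. So the next selection is in the support. By induction, OMP selects exactly the $k$ support indices.

The matrix has $O(\beta k)$ rows, with an absolute constant. As in Theorem 3, we fix the random choices, then $\theta$, then $\vartheta$, and multiply on the right by $D^{-1}$. ∎
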